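# CGIHT with Restarts: Sparse Recovery for δ₃ₖ ≤ 3/8 and Counterexamples above 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Tanner and Wei proved recovery guarantees for the restarted and projected variants of Conjugate Gradient Iterative Hard Thresholding (CGIHT). In terms of the restricted isometry constant $\delta_{3k}$ alone, their condition for the restarted variant is $\delta_{3k}<\sqrt{37}-6\approx0.083$. Their guarantee for the projected variant requires a restarting parameter $\theta<1/2$. We prove that both algorithms, unchanged except for a rule covering a $0/0$ stepsize, recover every $k$ sparse vector stably and at a linear rate whenever $\delta_{3k}\le 3/8$, for every $\theta\ge0$. The constant $3/8$ cannot be replaced by any number above $1/2$. For matrices of rank at most $r$, we prove recovery by the projected variant for every $\theta\ge 0$ when $\delta_{3r}<1/5$.

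*Keywords:* Compressed Sensing, Matrix Completion, Hard Thresholding Algorithm, Conjugate Gradient Method, Restricted Isometry Constants

## 1. Introduction

Data with few degrees of freedom can often be reconstructed from few linear measurements. In compressed sensing [5, 8], a vector $x\in\mathbb R^n$ with at most $k$ nonzeros is observed through $y=Ax+e$, where $A\in\mathbb R^{m\times n}$ and $e$ is an arbitrary error. The associated optimization problem is

$$\min_z\|y-Az\|\quad\text{subject to}\quad\|z\|_0\le k.\tag{1.1}$$

Its low rank counterpart [12], for a linear map $\mathcal A$ on matrices, is

$$\min_Z\|y-\mathcal A(Z)\|\quad\text{subject to}\quad\operatorname{rank}(Z)\le r.\tag{1.2}$$

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $z_T$ is $z$ with its entries outside $T$ set to zero.

Hard thresholding algorithms approach these problems by alternating a descent step with a projection onto the constraint. The CGIHT family of Blanchard, Tanner and Wei [2] takes its directions and stepsizes from the conjugate gradient (CG) method. It performs well in their experiments, but its guarantees are restrictive. They need a very small restricted isometry constant (RIC) for the restarted variant, and they exclude the values of $\theta$ used in the experiments for the projected variant.

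This manuscript raises the admissible RIC for (1.1) to $3/8$ and removes the restriction on $\theta$. It also locates the best possible constant in $[3/8,1/2]$. The exact value is not determined.

## 2. Main Contributions

The results for (1.1) and (1.2) are stated in Sec. 2.1 and Sec. 2.2, and are compared with earlier work in Sec. 2.3. The proofs are in Sec. 3.

### 2.1 CGIHT for compressed sensing (1.1)

**Definition 2.1.** The RIC $\delta_{3k}$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$ whenever $\|z\|_0\le3k$. More generally, $A$ has *restricted bounds* $(\lambda,\kappa)$, with $\lambda>0$ and $\kappa>1$, if

$$\lambda\|z\|^2\le\|Az\|^2\le\kappa\lambda\|z\|^2\qquad\text{whenever }\|z\|_0\le3k.\tag{2.1}$$

If $\delta_{3k}\le\delta<1$, one may take $\lambda=1-\delta$ and $\kappa=(1+\delta)/(1-\delta)$. Thus $\delta=3/8$ corresponds to $\kappa=11/5$.

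Both algorithms start from a set $T_0$ of $k$ indices and a vector $x_0$ supported on it. The *standard initialization* of [2] retains the $k$ largest entries of $A^*y$; our recovery guarantees allow any initialization. We write

$$r_l=A^*(y-Ax_l),\qquad \bar r_l=(r_l)_{T_l},\qquad \bar p_l=(p_l)_{T_l}.$$

To *threshold* $w_l$ means to let $T_{l+1}$ index $k$ entries of $w_l$ of largest magnitude, with ties broken arbitrarily, and to set $x_{l+1}=(w_l)_{T_{l+1}}$.

> **Algorithm 1** CGIHT restarted [2, Alg. 2]. For $l=0,1,\dots$:
>
> 1. If $l=0$ or $T_l\ne T_{l-1}$, set $p_l=r_l$. Otherwise set $p_l=r_l+\frac{\|\bar r_l\|^2}{\|\bar r_{l-1}\|^2}p_{l-1}$.
> 2. Set $\alpha_l=\|\bar r_l\|^2/\|A\bar p_l\|^2$ and threshold $w_l=x_l+\alpha_lp_l$.

The stepsize is undefined when $\bar r_l=0$. In that case, here and in Alg. 2 below, we threshold $w_l=x_l+\alpha_lr_l$ and set $p_{l+1}=r_{l+1}$. Any stepsize $\alpha_l=\|z\|^2/\|Az\|^2$ with $z\neq0$ and $\|z\|_0\le k$ may be used.

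**Theorem 2.2** (Recovery guarantee for CGIHT restarted, Alg. 1). *Let $A$ satisfy (2.1), let $y=Ax+e$ with $\|x\|_0\le k$, and put $\eta=\|e\|/\sqrt\lambda$.*

*(i) If $\kappa\le11/5$, which can be arranged whenever $\delta_{3k}\le3/8$, then*

$$\|x_l-x\|\le\tfrac32\,(0.99)^l\,\|x_0-x\|+601\,\eta.$$

*(ii) Let $\varphi=(1+\sqrt5)/2$ and $\mu=\varphi(\kappa-1)(\sqrt\kappa+\frac12)$. If $\mu<1$, then*

$$\|x_l-x\|\le\mu^l\|x_0-x\|+\frac{3\eta}{1-\mu}.$$

Part (i) is the main result; its rate and noise constant have not been optimized. Part (ii) gives better constants for small RICs. The second variant changes the support only when a residual test calls for a restart.

> **Algorithm 2** CGIHT projected [2, Alg. 3]. Set $p_0=r_0$. For $l=0,1,\dots$:
>
> 1. If $\|r_l-\bar p_l\|>\theta\|\bar r_l\|$, set $\alpha_l=\|\bar r_l\|^2/\|A\bar r_l\|^2$, threshold $w_l=x_l+\alpha_lr_l$, and set $p_{l+1}=r_{l+1}$.
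> 2. Otherwise set $\alpha_l=\|\bar r_l\|^2/\|A\bar p_l\|^2$, $x_{l+1}=x_l+\alpha_l\bar p_l$, $T_{l+1}=T_l$, and $p_{l+1}=r_{l+1}+\frac{\|\bar r_{l+1}\|^2}{\|\bar r_l\|^2}\bar p_l$.

**Theorem 2.3** (Recovery guarantee for CGIHT projected, Alg. 2). *Under the assumptions of Thm. 2.2(i), for every $\theta\ge0$ the iterates of Alg. 2 satisfy*

$$\|x_l-x\|\le\tfrac32\,\mu_\theta^l\,\|x_0-x\|+601\,\eta,\qquad \mu_\theta=\max\Big\{0.99,\ 1-\frac1{20(1+\theta^2)}\Big\}.$$

Both theorems also hold for row-sparse matrices, by reading "row" for "entry" in the proofs. The next result limits any further improvement.

**Theorem 2.4** (Failure above $1/2$). *For every $\delta\in(1/2,1)$ and $\theta\ge0$ there are an integer $k$, a matrix $A$ with $m<n$ and $\delta_{3k}\le\delta$, and a vector $x$ with $\|x\|_0\le k$, with the following property. For $y=Ax$ and the standard initialization, both Alg. 1 and Alg. 2 satisfy $\|x_l-x\|\ge1$ for all $l$. No tie occurs, and $\bar r_l\ne0$ for all $l$.*

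### 2.2 CGIHT for matrix completion (1.2)

CGIHT projected for (1.2) [2, Alg. 5] is Alg. 2 with two substitutions. The set $T_l$ becomes an $r$ dimensional space $U_l$ containing the columns of $X_l$, and restriction to $T_l$ becomes projection of the columns onto $U_l$. Thresholding takes $U_{l+1}$ to be the span of $r$ leading left singular vectors. The rule for a $0/0$ stepsize is as before, with rank in place of sparsity.

**Theorem 2.5** (Recovery guarantee for CGIHT projected for (1.2)). *Suppose that $\lambda\|Z\|^2\le\|\mathcal A(Z)\|^2\le\kappa\lambda\|Z\|^2$ whenever $\operatorname{rank}(Z)\le3r$, where $\lambda>0$ and $1<\kappa<3/2$. Such bounds exist if the rank RIC satisfies $\delta_{3r}<1/5$. Let $y=\mathcal A(X)+e$ with $\operatorname{rank}(X)\le r$. Then, for every $\theta\ge0$,*

$$\|X_l-X\|\le\sqrt\kappa\,\mu^l\|X_0-X\|+\frac{7\|e\|}{(3-2\kappa)\sqrt\lambda},\qquad\mu=\max\Big\{2(\kappa-1),\ 1-\frac1{4(1+\theta^2)}\Big\}.$$

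### 2.3 Discussion and prior art

In terms of the lower and upper RICs $L_j$ and $U_j$ of order $j$, the hypothesis of [2, Thm. 2.2] is

$$\frac{(L_{3k}+U_{3k})(5-2L_k+3U_k)}{(1-L_k)^2}<1.$$

It forces $L_{3k}+U_{3k}<1/5$, so (2.1) holds with $\kappa<5/4$. Both parts of Thm. 2.2 therefore apply to every matrix that it covers. When all the RICs are replaced by $\delta_{3k}$, the hypothesis becomes $\delta_{3k}<\sqrt{37}-6$, and the rate in [2] is at least $2\sqrt{\delta_{3k}}$. The rate in Thm. 2.2(ii) is $O(\delta_{3k})$.

The hypothesis of [2, Thm. 2.3] implies (2.1) with $\kappa<2$, so Thm. 2.3 covers it. Theorems 2.3 and 2.5 of [2] both force $\theta<1/2$, whereas the experiments there use values from $3$ to $10$. In terms of $\delta_{3r}$ alone, Thm. 2.5 gives for every $\theta$ the range that [2] obtains as $\theta\to0$. We know of no published improvement of these three guarantees.

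#### 2.3.1 Other hard thresholding algorithms

Restarting at every iteration gives normalized iterative hard thresholding (NIHT) [4] without backtracking. It is known to succeed for RICs below $1/5$ [1, 15]. In the sparse case, the sharp thresholding inequality of Shen and Li [13] and Zhao and Luo [17] raises this to $1/(2\varphi+1)\approx0.236$. The same constant is required for the recent self-tuning momentum method of [11]. Lemma 3.5 below gives $3/8$ for sparse NIHT as well. A different restarted CG method for (1.2), based on Riemannian optimization, is analysed in [16].

Larger constants are available when a fixed stepsize is matched to the scale of $A$. Iterative hard thresholding [3] with unit stepsize succeeds for $\delta_{3k}<(\sqrt5-1)/2$ [17], and hard thresholding pursuit for $\delta_{3k}<1/\sqrt3$ [9]; see [14] for heavy-ball versions. By Thm. 2.4, neither constant is attainable by Algs. 1–2.

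#### 2.3.2 Sources of the techniques

The analysis in [2] bounds each past residual in the search direction separately. We use instead that a CG direction is a multiple of the residual at an average of the iterates. This is classical [10] and underlies residual smoothing [18].

Comparing missed with falsely selected entries follows Foucart [9], and Lem. 3.2 is a weighted, shifted form of the inequality in [13, 17]. Combining line search identities by multipliers is in the spirit of [7]. The trap in Thm. 2.4 is built around a spurious stable point of the kind studied in [6].

The additional ingredients are Lem. 3.3, which exploits the exact line search jointly on and off the support, and a potential that changes form between restarts.

## 3. Proof of main results

### 3.1 Proof of Theorem 2.2: CGIHT restarted for compressed sensing

The proof has three stages: four lemmas valid for every $\kappa$, two one-step estimates for $\kappa=11/5$, and the analysis of the iteration.

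Fix a set $S\supseteq\operatorname{supp}(x)$ with $|S|=k$. Let $\hat x_l$ minimize $\|y-Az\|$ over vectors supported on $T_l$, and define

$$s_l=\|x_{T_l^c}\|,\qquad t_l=\|(x_l-x)_{T_l}\|,\qquad E_l=\frac{\|A(x_l-\hat x_l)\|^2}\lambda,$$

$$\varrho=\frac{\kappa-1}{\kappa+1},\qquad\varepsilon=\frac{\kappa-1}{2\sqrt\kappa}.$$

Call $l$ a *restart index* if the algorithm assigns $p_l=r_l$ rather than using the CG recurrence. A *thresholding iteration* is one that thresholds a vector $w_l$. All the lemmas apply to both algorithms.

**Lemma 3.1.** *(i) If $l+1$ is not a restart index, then $T_{l+1}=T_l$ and*

$$E_{l+1}\le\min_\alpha\|A(x_l+\alpha\bar r_l-\hat x_l)\|^2/\lambda\le\varrho^2E_l.$$

*(ii) In a thresholding iteration, $w_l=x_l+\omega A^*(y-Az)$ for some $\omega\in[1/(\kappa\lambda),1/\lambda]$ and some $z$ supported on $T_l$. Moreover, $g=(x_l-w_l)_{T_l}$ satisfies*

$$\omega\|Ag\|^2=\|g\|^2\le\omega\lambda E_l,\qquad\|x_l-g-\hat x_l\|\le\|z-g-\hat x_l\|.\tag{3.1}$$

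*If $l$ is a restart index, then $z=x_l$.*

*Proof.* From a restart index up to the index preceding the next one, the iterates are those of CG for the normal equations on a fixed support. Their residuals $\bar r_i$ are mutually orthogonal. A CG step does at least as well as a steepest descent step [10], which gives (i).

In (ii), take $z=x_l$ and $\omega=\alpha_l$ if $\bar r_l=0$ or the algorithm is Alg. 2. Otherwise let $l_0\le l$ be the latest restart index. For $l_0\le i\le l$ put $\pi_i=\|\bar r_l\|^2/\|\bar r_i\|^2$, and set

$$\sigma=\sum_i\pi_i,\qquad z=\sigma^{-1}\sum_i\pi_ix_i.$$

Unrolling the recurrence gives $p_l=\sum_i\pi_ir_i=\sigma A^*(y-Az)$. Orthogonality gives $\|\bar p_l\|^2=\sigma\|\bar r_l\|^2$. Hence we may take $\omega=\sigma\alpha_l=\|\bar p_l\|^2/\|A\bar p_l\|^2$, and $g=-\alpha_l\bar p_l$.

In every case $\omega$ lies in the stated interval and $\omega\|Ag\|^2=\|g\|^2$. The point $x_l-g$ results from an exact line search, so $\|Ag\|^2\le\lambda E_l$.

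The last inequality of (3.1) needs proof only if $z\ne x_l$. Continue CG on $T_l$ until it terminates at $\hat x_l$. Each direction is a nonnegative combination of the orthogonal residuals, so any two directions have a nonnegative inner product. Both $\hat x_l-(x_l-g)$ and $x_l-z$ are nonnegative combinations of directions. Their sum $\hat x_l-(z-g)$ is therefore at least as long as the first of them. □

We now fix notation for a thresholding iteration. Let

$$T=T_l,\qquad\Omega=S\cup T_l\cup T_{l+1},\qquad O=\Omega\setminus T,$$

and regard vectors supported on $\Omega$ as elements of $\mathbb R^\Omega$. Let $A_\Omega$ be the corresponding column submatrix. The matrix $M=\omega A_\Omega^*A_\Omega$ has its spectrum in $[a,b]$, where

$$a=\omega\lambda\in[1/\kappa,1],\qquad b=\kappa a.$$

The noise is absorbed into $\tilde x=x+A_\Omega^\dagger e$, the least squares solution on $\Omega$. Writing $w=(w_l)_\Omega$, we have

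$$\|\tilde x-x\|\le\eta,\qquad w=x_l-M(z-\tilde x).\tag{3.2}$$

For $W>0$ put $\|v\|_W^2=W\|v_T\|^2+\|v_O\|^2$. For a weight $c>0$ put $V_l=s_l^2+c\,t_l^2$.

**Lemma 3.2.** *Suppose that*

$$\tau>-1,\qquad\nu>1,\qquad\Lambda\ge c+\nu,\qquad\Lambda W\ge\max\Big\{c+\nu,\frac\nu{\nu-1}\Big\},\tag{3.3}$$

*and let $\psi=\max\{\psi_1,\psi_2\}$, where*

$$\psi_1=\frac{c\Lambda\tau^2}{\Lambda-c},\qquad\psi_2=1-\frac{(1+\tau)^2}{1/\nu+1/\Lambda}.$$

*Then*

$$V_{l+1}\le\Lambda\|w-x-\tau x_O\|_W^2+\psi s_l^2.\tag{3.4}$$

*If also $\Lambda\max\{(1+\tau)^2,W\}\le9$, then*

$$\sqrt{V_{l+1}}\le\big(\Lambda\|w-\tilde x-\tau\tilde x_O\|_W^2+\psi s_l^2\big)^{1/2}+3\eta.\tag{3.5}$$

*Proof.* Write $T'=T_{l+1}$ and $v=w-x$. In this proof a subscript $i$ denotes a coordinate. Since $|S|=|T'|$, thresholding gives $\|w_{S\setminus T'}\|\le\|w_{T'\setminus S}\|=\|v_{T'\setminus S}\|$. Therefore

$$V_{l+1}\le\sum_{T'\cap S}cv_i^2+\sum_{T'\setminus S}(c+\nu)v_i^2+\sum_{S\setminus T'}(x_i^2-\nu w_i^2).$$

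We have $(w_i-v_i)^2-\nu w_i^2\le\frac\nu{\nu-1}v_i^2$, so each term with $i\in T$ is at most $\Lambda Wv_i^2$. For $i\in O$ put $v_i'=v_i-\tau x_i$. There are three possibilities.

- If $i\in T'\cap S$, the term is $c(v_i'+\tau x_i)^2\le\Lambda v_i'^2+\psi_1x_i^2$.
- If $i\in T'\setminus S$, then $x_i=0$ and the term is at most $\Lambda v_i'^2$.
- If $i\in S\setminus T'$, then $(1+\tau)^2x_i^2=(w_i-v_i')^2\le(1/\nu+1/\Lambda)(\nu w_i^2+\Lambda v_i'^2)$. The term is thus at most $\Lambda v_i'^2+\psi_2x_i^2$.

Summing proves (3.4). The triangle inequality and (3.2) give (3.5). □

**Lemma 3.3.** *Let $u\in\mathbb R^\Omega$ be such that $g=(Mu)_T$ satisfies $\langle g,Mg\rangle=\|g\|^2$. For $\gamma\ge0$, let $(a',b',a_*)$ be either $(a,b+\gamma,a)$ or $(a-\gamma,b,b)$. For $W>0$ put*

$$\tau=\frac{a'+b'}2-1,\qquad R=\frac{b'-a'}2,\qquad B=W-a'b'.$$

*Then*

$$\|u-Mu+\tau u_O\|_W^2\le R^2\|u_O\|^2+B\|u_T\|^2\tag{3.6}$$

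*holds if $g=0$. It also holds if $\gamma>0$ and $W=1+\tau+a_*\chi$ for a number $\chi$ with*

$$\Gamma:=\gamma\big((2-a_*)\chi-\tau\big)-|1-a_*|\chi^2\ge0.\tag{3.7}$$

*Proof.* Let $\Phi=\langle Mu-a'u,\,b'u-Mu\rangle$. Separating the coordinates in $O$ from those in $T$ gives

$$\Phi=R^2\|u_O\|^2-\|((1+\tau)u-Mu)_O\|^2+2(1+\tau)\langle u,g\rangle-\|g\|^2-a'b'\|u_T\|^2.$$

Hence the left side of (3.6) minus its right side equals

$$-\Phi+2(1+\tau-W)\langle u,g\rangle+(W-1)\|g\|^2.\tag{3.8}$$

Choose the sign for which $Q=\pm(M-a_*I)$ is positive semidefinite. Since $(M-aI)(bI-M)$ is positive semidefinite, $\Phi\ge\gamma\langle u,Qu\rangle\ge0$. This settles the case $g=0$.

For the second case, expand $\langle\gamma u\mp\chi g,\,Q(\gamma u\mp\chi g)\rangle\ge0$ using $\langle g,Mu\rangle=\langle g,Mg\rangle=\|g\|^2$. This yields

$$\Phi\ge2\chi\|g\|^2-2a_*\chi\langle u,g\rangle-|1-a_*|\chi^2\|g\|^2/\gamma.$$

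On substitution in (3.8), the terms in $\langle u,g\rangle$ cancel. What remains is at most $-\Gamma\|g\|^2/\gamma\le 0$. □

**Lemma 3.4.** *For every $l$,*

$$\|(\hat x_l-x)_{T_l}\|\le\varepsilon s_l+\eta.\tag{3.9}$$

*In a thresholding iteration, let $\hat u=\hat x_l-\tilde x$ and $\Delta=(1-a)(b-1)$. Then $(M\hat u)_T=0$ and*

$$w-\tilde x=(I-M)\hat u+f,\qquad\|f\|_{ab}^2\le\Delta E_l.\tag{3.10}$$

*Furthermore, $\Delta\le\varepsilon^2\min\{1,ab\}$.*

*Proof.* Suppose first that $e=0$. Apply the case $g=0$ of Lem. 3.3 on $S\cup T_l$, with $\omega=1/\lambda$, $u=\hat x_l-x$, $\gamma=0$ and $W=\kappa$. It gives $\kappa\|u_T\|^2\le(\kappa-1)^2s_l^2/4$. Noise changes $\hat x_l$ by $A_T^\dagger e$, which has norm at most $\eta$. This proves (3.9).

The normal equations give $(M\hat u)_T=0$. Put $d=z-\hat x_l$, so that $g=(Md)_T$. By (3.2),

$$f_T=x_l-g-\hat x_l,\qquad f_O=-(Md)_O.$$

Using (3.1) and $\|Md\|^2\le(a+b)\langle d,g\rangle-ab\|d\|^2$, we obtain

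$$\begin{aligned}\|f\|_{ab}^2&\le ab\|d-g\|^2+\|Md\|^2-\|g\|^2\\&\le\Delta\|g\|^2+(a+b-2ab)\big(\langle d,g\rangle-\|g\|^2\big).\end{aligned}$$

Let $M_T$ be the principal submatrix of $M$ on $T$. Then $\langle d,g\rangle=\langle g,M_T^{-1}g\rangle$ and $\langle g,M_Tg\rangle=\|g\|^2$. The scalar inequalities $2-\sigma\le1/\sigma\le(a+b-\sigma)/(ab)$ on $[a,b]$ therefore give

$$0\le\langle d,g\rangle-\|g\|^2\le\frac\Delta{ab}\|g\|^2.$$

Since $\|g\|^2\le aE_l$, it follows that

$$\|f\|_{ab}^2\le\Delta\max\Big\{1,\frac1a+\frac1b-1\Big\}\,aE_l=\Delta\max\Big\{a,1+\frac1\kappa-a\Big\}E_l\le\Delta E_l.$$

Finally, $\Delta$ is a concave quadratic in $a$, and $\Delta/(ab)$ is a concave quadratic in $1/a$. Each has maximum $\varepsilon^2$. □

From here through the proof of Thm. 2.2(i), take $\kappa=11/5$ and $c=9/20$. Then $\varrho=3/8$ and $\varepsilon^2=9/55$. Decimals in identities are exact.

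**Lemma 3.5.** *If $l$ is a restart index and iteration $l$ thresholds, then $\sqrt{V_{l+1}}\le0.99\sqrt{V_l}+4\eta$.*

*Proof.* Here $z=x_l$. With $u=x_l-\tilde x$, we have $w-\tilde x-\tau\tilde x_O=u-Mu+\tau u_O$, and Lem. 3.3 applies by (3.1). For each $a\in[5/11,1]$ we exhibit parameters satisfying (3.3), (3.7) and

$$\Lambda R^2+\psi\le0.98,\qquad0\le\Lambda B\le0.98c=0.441,\qquad\Lambda\max\{(1+\tau)^2,W\}\le9.\tag{3.11}$$

Given these, (3.6) and (3.2) yield

$$\sqrt\Lambda\,\|w-\tilde x-\tau\tilde x_O\|_W\le(\Lambda R^2s_l^2+\Lambda Bt_l^2)^{1/2}+\eta.$$

Then (3.5) gives $\sqrt{V_{l+1}}\le\sqrt{0.98V_l}+4\eta$, which suffices. Write $\zeta=1-a$.

*Case 1: $0\le\zeta\le0.2$.* Take $a_*=a$ and

$$\gamma=0.06+1.65\zeta,\qquad\chi=0.86-1.3\zeta,\qquad\nu=1.4,\qquad\Lambda=1.85.$$

Then $\tau=0.63-0.775\zeta$ and $R=0.63+0.225\zeta$, while

$$W=2.49-2.935\zeta+1.3\zeta^2\in[1.955,2.49],\qquad B=0.23-0.125\zeta+0.75\zeta^2\in(0,0.235].$$

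Comparing coefficients shows that

$$\Gamma=0.0138-0.34\zeta+2.71075\zeta^2-3.835\zeta^3\ge(\zeta-0.075)^2(2.1355-3.835\zeta)\ge0.$$

We have $\Lambda W>3.5=\nu/(\nu-1)$, $\psi_2<0$ and $\psi_1\le0.6\tau^2$. The function $1.85R^2+0.6\tau^2$ is convex in $\zeta$, with endpoint values below $0.973$ and $0.979$. The other conditions in (3.11) follow from the displayed ranges.

*Case 2: $0.2\le\zeta\le0.375$.* Take $a_*=a$ and

$$\gamma=0.28,\qquad\chi=0.95-2.2\zeta,\qquad\nu=1.8,\qquad\Lambda=2.25.$$

Then $\tau=0.74-1.6\zeta\in[0.14,0.42]$, $R=0.74-0.6\zeta\le0.62$, $W\in[1,2]$, and $B=0.21-0.07\zeta\in(0,0.196]$. Comparing coefficients again,

$$\Gamma=0.0588-0.8045\zeta+3.564\zeta^2-4.84\zeta^3\ge(\zeta-0.2)(0.375-\zeta)(4.84\zeta-0.781)\ge0.$$

Here $c+\nu=\nu/(\nu-1)=\Lambda$ and $\psi_2<0$. Thus (3.3) and (3.11) hold, because

$$\Lambda R^2+\psi\le2.25(0.62)^2+\tfrac9{16}(0.42)^2<0.965.$$

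*Case 3: $5/11\le a<5/8$.* Put $h=2-a-b\in(0,6/11]$ and $q=b-1=\frac38-\frac{11}{16}h\in[0,\frac38)$. Take $a_*=b$ and

$$\gamma=\frac h7,\qquad\chi=-\frac{h(3+q)}{7b},\qquad\nu=1.8,\qquad\Lambda=\frac{2.25}W.$$

Substitution gives

$$\tau=-\frac{4h}7,\qquad R=\frac38-\frac{13h}{112},\qquad\Gamma=\frac{h^2(1-q)^2}{49b^2}\ge0,$$

$$W=1-h-\frac{hq}7,\qquad B=(1-a)q+\frac h7=\frac9{64}+\frac h{448}-\frac{55h^2}{256}.$$

In particular $0.425<1-59h/56\le W\le1-h$. This verifies (3.3) and the last condition in (3.11). The middle condition holds because $B>0$ and

$$0.196W-B\ge0.055-0.21h+0.214h^2>0,$$

the quadratic having negative discriminant.

For the first condition, $\Lambda R^2\le2.25R^2/(1-59h/56)$. This bound is convex in $h$ and is below $0.52$ at both endpoints. Also $\psi_1\le\frac9{16}\tau^2<0.06$, and

$$\psi_2\le1-\frac{(1-4h/7)^2}{1-4h/9}<0.38,$$

since the quotient decreases in $h$ and exceeds $0.62$ at $h=6/11$. Hence $\Lambda R^2+\psi<0.9$. □

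A CG step on a fixed support need not decrease $V_l$. Between restarts we therefore use

$$F_l=0.9s_l^2+1.1E_l.$$

**Lemma 3.6.** *Every thresholding iteration satisfies $\sqrt{V_{l+1}}\le\sqrt{F_l}+4\eta$.*

*Proof.* Take $\gamma=0$ and $W=ab$, so that $\tau=1.6a-1$, $R=0.6a$ and $B=0$. Note that $R^2=\frac9{55}W$ and $(1+\tau)^2=\frac{64}{55}W$. Applying (3.6) to $\hat u$ and using (3.10) gives

$$\|w-\tilde x-\tau\tilde x_O\|_W\le R(s_l+\eta)+\sqrt{\Delta E_l}.$$

We shall choose $\nu$ and $\Lambda$ satisfying all hypotheses of Lem. 3.2, with $\psi<0.9$ and

$$\frac{\Lambda R^2}{0.9-\psi}+\frac{\Lambda\Delta}{1.1}\le1.\tag{3.12}$$

Then $\Lambda R^2\le1$, and the Cauchy–Schwarz inequality gives $\Lambda(Rs_l+\sqrt{\Delta E_l})^2+\psi s_l^2\le F_l$. The lemma then follows from (3.5).

If $W\le1$, take $\nu=1.8$ and $\Lambda=2.25/W$. Then $\Lambda R^2=81/220$, and $\Lambda\Delta\le81/220$ by Lem. 3.4. Since $W\ge5/11$ and $|\tau|\le3/11$,

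$$\psi_1<0.05,\qquad\psi_2=1-\frac{64}{55}\cdot\frac{9W}{5+4W}<0.302.$$

The left side of (3.12) is at most $\frac{81}{220}\big(\frac1{0.598}+\frac1{1.1}\big)<0.96$.

If $W\ge1$, then $a\in[2/3,1]$. Take $\nu=1+0.8/W$ and $\Lambda=c+\nu\le2.25$. Condition (3.3) holds because

$$\frac{\nu}{\nu-1}=1+1.25W\le0.8+1.45W=\Lambda W.$$

From $\nu W\ge1.8$ and $\Lambda W\ge2.25$ we get $1/\nu+1/\Lambda\le W$, so $\psi_2<0$. From $\nu\ge15/11$ we get $\psi_1\le0.6\tau^2$. Moreover $\Lambda R^2\le0.522a^2+0.131$, and with $\zeta=1-a$,

$$\Delta=\zeta(1.2-2.2\zeta)\le\tfrac1{55}+0.8\zeta.$$

The left side of (3.12) is thus at most

$$\frac{0.522a^2+0.131}{0.9-0.6(1.6a-1)^2}+\frac{2.25}{1.1}\Big(\frac1{55}+0.8(1-a)\Big).$$

On $[2/3,1]$ the first term is a product of two positive, increasing, convex functions, so the whole expression is convex. Its endpoint values are below $0.988$ and $0.992$.

In both cases $\Lambda\max\{(1+\tau)^2,W\}\le 2.25\cdot2.56<9$. □

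*Proof of Theorem 2.2(i).* Define

$$N_l=\begin{cases}\sqrt{V_l}&\text{if $l$ is a restart index},\\ \sqrt{F_l}/0.99&\text{otherwise.}\end{cases}$$

We claim that

$$N_{l+1}\le0.99N_l+4\eta.\tag{3.13}$$

If $l+1$ is a restart index, then iteration $l$ thresholds, and (3.13) is Lem. 3.5 or Lem. 3.6.

Suppose that $l$ is a restart index and $l+1$ is not. Take $\alpha=7/(12\lambda)$ in Lem. 3.1(i). The function $\sigma(1-7\sigma/12)^2$ attains its maximum over $[1,2.2]$ at an endpoint, and that maximum is below $0.18$. Together with (3.9), this gives

$$E_{l+1}\le0.18\|x_l-\hat x_l\|^2\le0.18(t_l+\varepsilon s_l+\eta)^2.$$

Since $0.198\,(1/0.432+\varepsilon^2/0.06)<1$, the Cauchy–Schwarz inequality gives

$$0.198(t_l+\varepsilon s_l)^2\le0.432t_l^2+0.06s_l^2.$$

Hence $\sqrt{F_{l+1}}\le\sqrt{0.96V_l}+\eta/2$. This implies (3.13), as $0.96<0.99^4$.

Suppose finally that neither index is a restart index. Lemma 3.1(i) gives

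$$F_{l+1}\le\varrho^2F_l+0.9(1-\varrho^2)s_l^2=F_l-1.1(1-\varrho^2)E_l.\tag{3.14}$$

Every iteration of Alg. 1 thresholds. So Lem. 3.6 yields $s_l=s_{l+1}\le\sqrt{V_{l+1}}\le\sqrt{F_l}+4\eta$. Inserting this in (3.14) gives $\sqrt{F_{l+1}}\le0.96\sqrt{F_l}+3.6\eta$, and (3.13) follows.

Iterating (3.13) and using $N_0\le\|x_0-x\|$, we obtain $N_l\le0.99^l\|x_0-x\|+400\eta$. It remains to show that

$$\|x_l-x\|\le\tfrac32N_l+\eta.\tag{3.15}$$

At a restart index this follows from $c\|x_l-x\|^2\le V_l$. At any other index, (3.9) gives

$$\|x_l-x\|\le\sqrt{1+\varepsilon^2}\,s_l+\sqrt{E_l}+\eta\le\Big(\frac{1+\varepsilon^2}{0.9}+\frac1{1.1}\Big)^{1/2}\sqrt{F_l}+\eta\le\tfrac32N_l+\eta.\qquad\square$$

*Proof of Theorem 2.2(ii).* Now $\kappa$ is general. Put $D_l=\|x_l-x\|$. With $c=W=1$, $\tau=0$, $\nu=\varphi$ and $\Lambda=\varphi^2$, inequality (3.4) reads $D_{l+1}\le\varphi\|w-x\|$. The operator norm of $I-M$ is at most $\kappa-1$, so Lem. 3.4 gives

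$$D_{l+1}\le\varphi\big((\kappa-1)\|\hat u\|+\varepsilon\sqrt{E_l}+\eta\big).$$

The vector $A\hat x_l$ is the orthogonal projection of $A\tilde x$ onto the range of $A_T$. Hence $\|\hat u\|\le\sqrt\kappa(D_l+\eta)$. For the same reason, if $l_0\le l$ is the latest restart index, Lem. 3.1(i) gives $\sqrt{E_l}\le\varrho^{l-l_0}\sqrt\kappa(D_{l_0}+\eta)$. Therefore

$$D_{l+1}\le\varphi(\kappa-1)\Big(\sqrt\kappa(D_l+\eta)+\tfrac12\varrho^{l-l_0}(D_{l_0}+\eta)\Big)+\varphi\eta.$$

Since $\varrho\le\mu$, induction yields $D_l\le\mu^lD_0+\frac{\mu+\varphi}{1-\mu}\eta$, and $\mu+\varphi<3$. □

### 3.2 Proof of Theorem 2.3: CGIHT projected for compressed sensing

Keep $\kappa=11/5$, $c=9/20$ and the potential $N_l$. The proof of (3.13) applies to Alg. 2 unless neither $l$ nor $l+1$ is a restart index. Consider that remaining case, in which (3.14) still holds.

If $s_l<2\eta$, then (3.14) implies (3.13) directly.

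Suppose that $s_l\ge2\eta$. No restart was triggered and $\bar p_l$ is supported on $T_l$, so

$$\|r_l\|^2\le(1+\theta^2)\|\bar r_l\|^2\le(1+\theta^2)\kappa\lambda^2E_l.$$

With $\tilde x$ the least squares solution on $S\cup T_l$, we also have

$$\|r_l\|\ge\lambda\|x_l-\tilde x\|\ge\lambda(s_l-\eta)\ge\lambda s_l/2.$$

Thus $s_l^2\le8(1+\theta^2)\cdot1.1E_l$, and so $F_l\le8.2(1+\theta^2)\cdot1.1E_l$. Now (3.14) gives

$$F_{l+1}\le\Big(1-\frac1{10(1+\theta^2)}\Big)F_l,$$

whence $N_{l+1}\le\mu_\theta N_l$.

In all cases $N_{l+1}\le\max\{\mu_\theta N_l,\ 0.99N_l+4\eta\}$. Induction gives $N_l\le\mu_\theta^lN_0+400\eta$, and (3.15) completes the proof. □

### 3.3 Proof of Theorem 2.4: failure above 1/2

The example contains a block of wrong indices that short steps cannot dislodge. Two further indices alternate in the support, which forces restarts and keeps the steps short. One large entry of $x$ steers the initialization into this trap.

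Let $\xi=(\delta-\frac12)/3<\frac16$ and $h=\frac12+\xi$. Fix an integer $N\ge100$ with $\frac34\sqrt{2/N}\le\xi$ and $\sqrt N>2\theta$, and let $K$ be large. Use two blocks $P$ and $J$ of $N$ indices each, matched in pairs, and three more indices $0,1,2$. Let $H$ be the symmetric matrix whose nonzero entries are, up to symmetry,

- $H_{ii}=1$ for $i\in P\cup J\cup\{0\}$, and $H_{ij}=h$ for each matched pair;
- $H_{11}=H_{22}=\frac32$ and $H_{12}=-\xi$;
- $H_{1i}=H_{2i}=\frac3{4N}$ for $i\in P$;
- $H_{0i}=-\frac1K$ for $i\in P$, and $H_{02}=-\frac3{4K}$.

The first two items form a block diagonal matrix with eigenvalues $1$, $1\pm h$ and $\frac32\pm\xi$. For large $K$, each of the last two items is a perturbation of operator norm at most $\xi$. So the spectrum of $H$ lies in $[1-\delta,1+\delta]$.

Set $k=N+2$. Choose $A$ with $m=n-1$ such that

$$A^*A=H\oplus\Big(I_{6k}-\frac1{6k}\mathbf 1\mathbf 1^*\Big).$$

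On $3k$ sparse unit vectors, the quadratic form of the second block lies in $[\frac12,1]$. Hence $\delta_{3k}\le\delta$. Let $x$ equal $1$ on $P$, $K$ at index $0$, and zero elsewhere. All vectors below vanish on the second block.

We claim that, for large $K$, every iterate has the following form for some $i\in\{1,2\}$:

$$T_l=J\cup\{0,i\},\quad x_l=h\text{ on }J,\quad|x_l(0)-K|\le K^{-1/2},\quad\sigma:=x_l(i)\in[\tfrac12+\tfrac\xi4,1].\tag{3.16}$$

The vector $A^*y$ equals $h$ on $J$, $K-N/K$ at index $0$, $\frac34$ at index $1$, and zero elsewhere. So (3.16) holds at $l=0$ once $K\ge N^2$.

Assume (3.16) at a restart index $l$, and let $i'=3-i$. The error terms below refer to $K\to\infty$ and are uniform over the states (3.16). The residual vanishes on $J$, and

$$r_l(0)=K-x_l(0)+O(1/K),\qquad r_l=1-h^2-\tfrac{3\sigma}{4N}+o(1)\ \text{ on }P,$$

$$r_l(i)=\tfrac34-\tfrac32\sigma+o(1),\qquad r_l(i')=\tfrac34+\xi\sigma+o(1).$$

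Since $|r_l(i)|\ge3\xi/8-o(1)$, this entry dominates $\bar r_l$. Hence $\bar r_l\neq0$ and $\|\bar r_l\|^2/\|A\bar r_l\|^2=\frac23+o(1)$. Also $\|\bar r_l\|\le1$ and $\|(r_l)_P\|\ge\sqrt N/2>\theta$. So Alg. 2 restarts and takes the same step as Alg. 1.

The resulting $w_l$ equals $h$ on $J$ and lies in $(0,\frac12)$ on $P$. Its other entries satisfy

$$w_l(i)=\tfrac12+o(1),\qquad w_l(i')=\tfrac12+\tfrac23\xi\sigma+o(1),\qquad|w_l(0)-K|\le\big(\tfrac13+o(1)\big)K^{-1/2}.$$

For a sufficiently large $K$, independent of $l$, thresholding therefore selects $J\cup\{0,i'\}$ without ties. Then (3.16) holds at $l+1$, which is again a restart index. No index of $P$ is ever selected, so $\|x_l-x\|\ge\sqrt N$ for all $l$. □

### 3.4 Proof of Theorem 2.5: CGIHT projected for matrix completion

Put $\rho_l=\|y-\mathcal A(X_l)\|$. Let $\Omega$ be the space of matrices whose columns lie in the sum of $U_l$, $U_{l+1}$ and the column space of $X$. Its elements have rank at most $3r$. Let $P_\Omega$ be the orthogonal projection onto $\Omega$.

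First consider a thresholding iteration. The operator $M=\alpha_lP_\Omega\mathcal A^*\mathcal A$ on $\Omega$ has its spectrum in $[a,b]$, where $a=\alpha_l\lambda\in[1/\kappa,1]$ and $b=\kappa a$. Let $W_l$ be the matrix being thresholded. Expanding $\|X_{l+1}-W_l\|^2\le\|X-W_l\|^2$ gives, as in [2],

$$\|X_{l+1}-X\|\le2\|P_\Omega(W_l-X)\|\le2\|(I-M)(X_l-X)\|+2\alpha_l\sqrt{\kappa\lambda}\,\|e\|.$$

On $[a,b]$ the convex function $b(1-\sigma)^2/\sigma$ is at most $(\kappa-1)^2$, as the endpoints show. Consequently

$$\sqrt{\kappa\lambda}\,\|(I-M)(X_l-X)\|\le(\kappa-1)\|\mathcal A(X_l-X)\|\le(\kappa-1)(\rho_l+\|e\|).$$

Since $\rho_{l+1}\le\sqrt{\kappa\lambda}\,\|X_{l+1}-X\|+\|e\|$, we obtain

$$\rho_{l+1}\le2(\kappa-1)\rho_l+(4\kappa-1)\|e\|\le2(\kappa-1)\rho_l+5\|e\|.$$

Next consider an iteration that does not threshold. Write $R_l=\mathcal A^*(y-\mathcal A(X_l))$, and let $\bar R_l$ be its projection onto the column space $U_l$. Comparison with a steepest descent step, followed by the restart test, gives

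$$\rho_l^2-\rho_{l+1}^2\ge\frac{\|\bar R_l\|^2}{\kappa\lambda}\ge\frac{\|R_l\|^2}{\kappa\lambda(1+\theta^2)}.$$

The component of $y-\mathcal A(X_l)$ orthogonal to $\mathcal A(\Omega)$ has norm at most $\|e\|$. Hence $\|R_l\|^2\ge\lambda(\rho_l^2-\|e\|^2)$. If $\rho_l\ge2\|e\|$, it follows that

$$\rho_{l+1}^2\le\Big(1-\frac1{2(1+\theta^2)}\Big)\rho_l^2\le\mu^2\rho_l^2.$$

Otherwise $\rho_{l+1}\le\rho_l<2\|e\|$.

Induction over these cases gives $\rho_l\le\mu^l\rho_0+5\|e\|/(3-2\kappa)$. The theorem follows from $\sqrt\lambda\,\|X_l-X\|\le\rho_l+\|e\|$ and $\rho_0\le\sqrt{\kappa\lambda}\,\|X_0-X\|+\|e\|$. □

## 4. Conclusion and future directions

The threshold on $\delta_{3k}$ for uniform sparse recovery by CGIHT restarted lies between $3/8$ and $1/2$. The same is true of CGIHT projected for each fixed $\theta\ge0$. Closing this gap is the main remaining question. Lemma 3.5 allows any admissible stepsize to follow any other, so an analysis coupling consecutive stepsizes might raise the lower bound.

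The argument giving $3/8$ treats coordinates separately, and we have not extended it to low rank matrices, where Thm. 2.5 requires $\delta_{3r}<1/5$. The variants of CGIHT without restarts are not covered here.
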